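# Causal Discovery from Few Soft Interventions with Unknown Targets: Rank Constraints and Optimal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment applied to a causal system often acts on many variables that the experimenter cannot name. The nonparametric theory of this setting looks for conditional distributions that are equal in two environments, so it gains nothing from a treatment that disturbs every mechanism at once. We show that linear relations among three or more environments can replace separate experiments on the individual targets, even under latent confounding. Our main result is a necessary and sufficient condition on an experimental design for this to be possible, with an algorithm that needs to know neither the design nor the targets. For graphs of confounding depth $t$, the least number of distributions is exactly $t+2$, however many variables there are. It is attained by $t+2$ doses of one unreliable intervention. In particular, three doses with unknown success rates identify a maximal ancestral graph when every variable is a target. If mechanisms can only be reused and not mixed, the optimum for $k$ targets and fixed $t$ is $\Theta(t^2\log k/\log\log k)$, which is still below the classical logarithmic bound.

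## 1 Introduction

Observational data determine a causal graph only up to an equivalence class, and experiments shrink that class. Many experiments are *soft*: they change the mechanism of a variable without cutting it off from its causes. Their information content has been characterized for known targets [23, 10] and studied for unknown targets [1, 21, 15]. For unknown targets with latent confounders, Jaber, Kocaoglu, Shanmugam and Bareinboim [9] characterized Ψ-Markov equivalence and gave the complete algorithm Ψ-FCI.

Such a characterization says what a given collection of distributions reveals. It leaves open which collections are informative, and how small they can be. The known answers grow with the system. On/off interventions require about $\log_2 n$ experiments on $n$ variables [2], and single-target interventions under latent variables and selection require $n$ [8]. Constant bounds are known for linear models [18] and for invertible models without confounders [14].

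Our starting point is a detail of [9]: each intervention carries an identifier, which records when a variable has the same mechanism in two environments. Equality is only the simplest linear relation among mechanisms. Suppose that a drug acts on each of its targets with a probability that depends on the dose. At three doses the mechanisms of a target are pairwise different, but they lie on a line. For the graph $X\to Y$ with both variables targeted, the three versions of $P(x)$ are then collinear, and so are those of $P(y|x)$. The three versions of $P(y)$ generically are not, because they involve two changing mechanisms. The edge can be oriented although no conditional distribution is invariant.

We develop this observation into a general theory. Our contributions are the following.

1. We characterize the designs that reveal everything Ψ-FCI would learn by intervening on every subset of the targets. The converse holds against all procedures, including those that know the design.
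2. We determine the least number of distributions exactly. For the designs of [9], we determine it asymptotically within a factor of two.
3. We give an algorithm that attains these bounds. When every variable is a target, an extension also recovers missing edges that Ψ-FCI cannot detect from any number of experiments.

Proofs are in Appendices A and B. Appendix C compares the results with earlier work.

## 2 Preliminaries

The set of $n$ observed variables is $\mathbf V$, and lower case letters denote values. Each variable, observed or latent, ranges over $[0,1]$ or over a finite set with at least two elements. Densities are bounded and bounded away from zero. In the continuous case, sums denote integrals and identities hold almost everywhere. There is no selection bias.

**Causal Graphs:** A causal graph $\mathcal D$ is a DAG over $\mathbf V$ and a set of latent roots. We write $X\leftrightarrow Y$ if $X$ and $Y$ share a latent parent. The sets $Pa(\cdot)$ and $An(\cdot)$ contain observed parents and ancestors, with $Y\in An(Y)$. The *c-components* of an induced subgraph $\mathcal D[C]$ are its connected components under $\leftrightarrow$.

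**Soft Interventions:** A *model* specifies a product density $P(\mathbf l)$ for the latents and, for each environment $e=1,\dots,m$ and each $V\in\mathbf V$, a mechanism $p_V^e$. This is a conditional density of $V$ given its observed and latent parents. For $C\subseteq\mathbf V$, the *c-factor*
$$Q_e[C]=\sum_{\mathbf l}P(\mathbf l)\prod_{V\in C}p_V^e \tag{1}$$
is a function of $C\cup Pa(C)$. The data are $\mathbf P=\langle P_1,\dots,P_m\rangle$ with $P_e=Q_e[\mathbf V]$. An observational distribution, if present, counts as one of the $m$. We use two known facts, valid in each environment.

* **(C1)** [22] Let $A=An(A)$ be ordered topologically, and let $C$ be a union of c-components of $\mathcal D[A]$. Then $Q[C]$ is the product, over $X\in C$, of the conditional of $X$ given its predecessors in $A$.
* **(C2)** [16] Call $X\in C$ *fixable* if its c-component $E$ in $\mathcal D[C]$ contains no proper descendant of $X$ in $\mathcal D[C]$. Then $Q[C\setminus\{X\}]=Q[C]/Q[C](x|w)$, where $W=(C\cap(E\cup Pa(E)))\setminus\{X\}$. The conditional is formed by summing only over variables of $C$.

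**Ancestral Graphs:** A graph is *ancestral* if no bidirected edge joins a variable to one of its ancestors. The maximal ancestral graph (MAG) of $\mathcal D$ preserves the separations and ancestral relations among observed nodes [17].

* **(M1)** [17] Two observed nodes are adjacent in the MAG exactly when no set of other observed nodes d-separates them. This holds if they are joined by an *inducing path*, one whose inner observed nodes are all colliders and ancestors of an endpoint.
* **(M2)** [24] Given the skeleton of a MAG and one separating set for each non-adjacent pair, the FCI orientation rules return its partial ancestral graph (PAG), which determines its Markov equivalence class.

## 3 Identifiability with Unknown Designs

Let $f=\langle f_1,\dots,f_m\rangle$ be functions on a common domain. We write $\mathrm{span}(f)$ for the smallest subspace of $\mathbb R^m$ containing the vectors $(f_1(x),\dots,f_m(x))$, and $\mathrm{rank}(f)$ for its dimension. In the finite case this is the rank of a table with one row per environment. Vectors in $\mathbb R^m$ are multiplied coordinatewise.

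**Definition 1 (Design).** A design $\Lambda$ assigns to each $V\in\mathbf V$ a subspace $\Lambda_V\subseteq\mathbb R^m$ containing the all-ones vector $\mathbf 1$. A model *follows* $\Lambda$ if $\mathrm{span}(p_V)\subseteq\Lambda_V$ for every $V$. The *targets* are $K=\{V:\dim\Lambda_V>1\}$. For $S\subseteq\mathbf V$, let $\Lambda_S$ be the span of all products $\prod_{V\in S}a_V$ with $a_V\in\Lambda_V$, and put $\rho(S)=\dim\Lambda_S$.

The function $\rho$ is monotone, with $\rho(\emptyset)=1$ and $\rho(S)=\rho(S\cap K)$. Every model follows some design, namely $\Lambda_V=\mathrm{span}(p_V)$. Two families are of special interest.

* In a **pure design**, each variable partitions the environments by the mechanism it uses, and $\Lambda_V$ consists of the vectors constant on blocks. These are the designs of [9]. Here $\rho(S)$ is the number of blocks in the common refinement of the partitions of $S$.
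* In a **titration**, each target has $p_V^e=(1-\lambda_V(e))\,p_V+\lambda_V(e)\,p_V^*$ for $m$ distinct rates $\lambda_V(e)$, so $\Lambda_V$ is spanned by $\mathbf 1$ and $\lambda_V$. This is the unreliable intervention of [1] at $m$ doses. It succeeds independently on each target, and successes are not recorded. The titration is *proportional* if all $\lambda_V$ are multiples of one vector.

**Proposition 1 (Rank Constraints).** *If a model follows $\Lambda$, then $\mathrm{span}(Q[C])\subseteq\Lambda_C$ for all $C\subseteq\mathbf V$. In particular, $\mathrm{rank}(Q[C])\le\rho(C)$.*

**Example 1.** The graph $\{X\to Y,\ X\leftrightarrow Y\}$ with target $X$ is Ψ-Markov equivalent to $\{X\leftarrow Y\}$ with targets $X,Y$ [9]. Under a titration with three doses, the joint density has rank at most 2 in the first case and generically rank 3 in the second.

Next we specify what is to be learned.

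**Definition 2 (Split Class).** The *split graph* $\mathcal D^+$ adds to $\mathcal D$ one observed root $F_V\to V$ for each $V\in K$. The *split class* is the Markov equivalence class of its MAG, up to renaming the F-nodes.

In the augmented graph of [9], an F-node with children $K'\subseteq K$ is separated from $Y$ given $W$ and the other F-nodes exactly when every $F_V$ with $V\in K'$ is separated from $Y$ given $W$ in $\mathcal D^+$. Indeed, the connecting paths agree after their first edge. The split class therefore holds exactly what Ψ-FCI learns from the $2^{|K|}$ experiments on all subsets of $K$.

**Definition 3 (Depth).** Let $T(Y)$ be the c-component of $Y$ in $\mathcal D[An(Y)]$, and let $K(Y)=K\cap T(Y)$. The *confounding depth* of $\mathcal D$ is $\max_Y|K(Y)|$.

The depth never exceeds the size of the largest c-component. It is at most 1 for every ancestral graph, however large its c-components are.

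**Definition 4 (Resolving Design).** A design is *$t$-resolving* if $\rho(S\cup\{V\})>\rho(S)$ whenever $S\subseteq K$, $|S|\le t$ and $V\in K\setminus S$.

A property is *generic* if it holds on a dense open set of the models following $\Lambda$, in the supremum norm, and for almost every such model when all state spaces are finite. Put $\ell=\max_V\dim\Lambda_V$. The state spaces are *rich* if each finite observed variable has at least $2^{(t+1)(\ell-1)}$ values and each finite latent has sufficiently many. For a titration with $t=1$, four values per observed variable suffice.

**Theorem 1 (Design Characterization).** *Let $\Lambda$ be a design and $t\ge1$.*

*(a) If $\Lambda$ is $t$-resolving, then for every graph of depth at most $t$ and rich state spaces, Algorithm 1 generically returns the split class. Its only input is $\mathbf P$.*

*(b) Otherwise there are targets $X,Y$ and two graphs of depth at most $t$, with different split classes, such that $X\to Y$ in the first and $X\notin An(Y)$ in the second. No function of $\mathbf P$ and $\Lambda$ names the correct graph for almost every model of both. This holds for all finite observed state spaces and all sufficiently large finite latent ones.*

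Part (b) covers every feature of the distributions, including inequality constraints. Thus knowing the design does not enlarge the set of designs that work.

### 3.1 The Number of Distributions

Theorem 1 turns the cost of discovery into an extremal problem.

**Theorem 2 (Optimal Designs).** *Suppose there are $k>t$ targets.*

*(a) Every $t$-resolving design has $m\ge t+2$. Every proportional titration with $m\ge t+2$ is $t$-resolving, and so is every titration with $m\ge2^t+1$.*

*(b) Let $m_t(k)$ be the least $m$ for which a pure $t$-resolving design exists. For fixed $t$ and $k\to\infty$, with logarithms to base 2,*
$$\Big(\frac{t(t+1)}2-o(1)\Big)\frac{\log k}{\log\log k}\;\le\; m_t(k)\;\le\;\big(t^2+o(1)\big)\frac{\log k}{\log\log k}.$$

For $t=1$, three doses suffice even if every target has its own unknown dose–response curve. Part (b) stays within the model of [9]. It shows that reusing several mechanisms per variable already beats the logarithmic bound, and that no pure design reaches a constant.

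## 4 Learning Algorithm: Soundness and Completeness

The learner does not know which expressions in $\mathbf P$ are c-factors, so it compares candidates.

**Definition 5 (Probe).** Start with a density $P$ as the *kernel* and with all variables *free*. A *step* chooses a free $X$ and a set $W$ of other free variables. It divides the kernel by its conditional of $x$ given $w$, formed by summing over free variables only, and then deletes $X$ from the free set. A *probe* $q$ is a sequence of steps. We write $q(P)$ for the final kernel and $\mathrm{rank}(q)$ for the rank of $\langle q(P_1),\dots,q(P_m)\rangle$.

A kernel always sums to one over its free variables. For a sequence $\sigma$ of distinct variables and a subset $C$ of its entries, the *ordered probe* $(\sigma,C)$ has kernel
$$\prod_{X\in C}P(x\mid \mathrm{pre}_\sigma(X)),$$
where $\mathrm{pre}_\sigma(X)$ denotes the predecessors of $X$. To obtain it by steps, extend $\sigma$ to all of $\mathbf V$ and delete the variables outside $C$ from last to first, each given its predecessors.

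As in [9], we must exclude coincidences. A *test model* is a single-environment model of $\mathcal D$ with binary observed variables and finite latents. A probe *feels* $V$ if two test models differing only in the mechanism of $V$ give different kernels. A function *factors at* $\{X,Y\}$ if it is the product of a function not involving $x$ and one not involving $y$.

**Definition 6 (Rank-Faithfulness).** $\mathbf P$ is *rank-faithful to order $t$* if, for every probe $q$:

(i) whenever $q(P_1)$ factors at $\{X,Y\}$, so does the kernel of $q$ in every test model;

(ii) $\mathrm{rank}(q)\ge\rho(S)$ for every set $S$ of at most $t+1$ targets that $q$ feels.

**Proposition 2.** *For every graph, every design and rich state spaces, rank-faithfulness to order $t$ is generic.*

This is the main technical step. A wrong candidate is a complicated rational function of the mechanisms, yet its rank is at least that of a product of the mechanisms it feels.

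---

**Algorithm 1** Λ-FCI

**Input:** $\mathbf P=\langle P_1,\dots,P_m\rangle$. **Output:** the PAG of $\mathcal D^+$.

**Phase I: Minimal Ranks**

1. For each $Y$, let $r(Y)$ be the least rank of an ordered probe $(\sigma,C)$ with $Y\in C$. Call the probes attaining it the *minimizers* for $Y$. Set $W_Y=\mathrm{pre}_\sigma(Y)$ for one of them.
2. Put $X\preceq Y$ if $X\in C$ for some minimizer for $Y$, and close $\preceq$ transitively. Group mutually related variables into *classes*.

**Phase II: Targets**

3. Visit the classes from the bottom up. *Mark* the class $c$ of $Y$ if some ordered probe $(\sigma,C)$ has rank below $r(Y)$ and $C$ meets every marked class strictly below $c$. The set $C$ may be empty.

**Phase III: Skeleton and Orientation**

4. Find the skeleton and separating sets over $\mathbf V$ from the conditional independences of $P_1$.
5. For each marked class $c$, add a node $F_c$ adjacent to every $Y\succeq c$. For other $Y$, record $W_Y$ as separating $F_c$ from $Y$. Separate any two F-nodes by $\emptyset$.
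6. Apply the FCI orientation rules.

---

**Example 2.** In the first system of Example 1, $P(x,y)$ is a minimizer for both variables. There is one class, and it is marked, so the algorithm reports one target. In the second system the minimizers are $P(y)$ and $P(x|y)$. Both singleton classes are marked, and the sets $W_Y=\emptyset$ and $W_X=\{Y\}$ orient $X\leftarrow Y$.

**Theorem 3 (Λ-FCI Soundness and Completeness).** *Suppose $\mathcal D$ has depth at most $t$, $\Lambda$ is $t$-resolving, and $\mathbf P$ is rank-faithful to order $t$. Then each marked class contains exactly one target, the other classes contain none, and Λ-FCI returns the PAG of $\mathcal D^+$.*

**Corollary 1.** *If in addition $\mathcal D$ is ancestral or $K=\mathbf V$, the marked classes are the singletons $\{V\}$ with $V\in K$. A target $X$ adjacent to $Y$ in the MAG is an ancestor of $Y$ exactly when $X\preceq Y$ or $X\in W_Y$. For $K=\mathbf V$, this determines the MAG.*

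The proof of Theorem 3 gives three further facts.

1. **The depth need not be known.** For a titration that is rank-faithful to the order of the true depth, the output is correct whenever $r(Y)<m$ for all $Y$. One can add doses until this happens.
2. **Pure designs need no new assumption.** Replace the rank by the number of distinct kernels. The theorem then holds under the c-faithfulness of [9], on any state spaces.
3. **The search can be local.** If $|T(Y)\cup Pa(T(Y))|\le b$ for all $Y$, sequences of length at most $b$ suffice, so $O((2n)^b)$ ranks are computed.

### 4.1 Beyond Ψ-Markov Equivalence

General probes recover more structure under a weaker hypothesis. Call $S$ *rooted at* $A\subseteq S$ if $\mathcal D[S]$ is one c-component and every member of $S\setminus A$ has a child in $S$. Let $R(Y)$ be the union of the sets rooted at $\{Y\}$. It is itself rooted at $\{Y\}$, and $R(Y)\subseteq T(Y)$.

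The *maximal arid projection* $\mathcal D^\dagger$ [19] has the edge $X\to Y$ when $X\in Pa(R(Y))$. It has $X\leftrightarrow Y$ when there is no such directed edge between them and some set is rooted at $\{X,Y\}$.

**Theorem 4.** *Suppose $K=\mathbf V$, $|R(Y)|\le t$ for all $Y$, $\Lambda$ is $t$-resolving, and $\mathbf P$ is rank-faithful to order $t$. Then $\mathbf P$ determines $\mathcal D^\dagger$ and every $R(Y)$.*

These objects give the maximal arid projection of $\mathcal D^+$, in which $F_V\to Y$ exactly when $V\in R(Y)$. The projection preserves the nested Markov model [19], and for discrete observed variables with unrestricted latents that model captures all equality constraints [5]. So $t+2$ proportional doses determine every equality constraint of the full experiment with $2^n$ environments. The resolving condition is again necessary, because the graphs in Theorem 1(b) have $R(V)=T(V)$ for all $V$.

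The case $t=1$ consists of the graphs in which every effect $P(y|do(Pa(Y)))$ is identifiable [20]. For these, *three doses recover every directed edge of $\mathcal D$ itself.*

**Example 3.** Take $X_1\to X_2\to X_3\to X_4$ with $X_2\leftrightarrow X_4$, with or without the edge $X_1\to X_4$. The two split graphs have the same MAG, so no soft experiment lets Ψ-FCI distinguish them. Both have $R(Y)=\{Y\}$ for all $Y$, so three doses do.

## 5 Conclusion

We characterized the designs from which the split class can be learned under latent confounding, gave an algorithm that works for all of them, and found the least number of distributions. That number depends on the confounding and not on the size of the system.

The results concern exact distributions and generic mechanisms, and we give no finite-sample guarantee. The lower bounds apply when linear relations among mechanisms are the only side information. Parametric assumptions may lower them. The constant in Theorem 2(b) remains open for $t\ge2$.

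## Broader Impact

Dose series are routinely collected, and these results suggest that they can sometimes replace targeted experiments. The titration model assumes independent successes across targets and an unchanged latent distribution. Both should be examined before causal conclusions are drawn.

# Supplementary Material

## A Proofs of Section 3

*Proof of Proposition 1.* At each value of the variables, (1) writes the vector $(Q_e[C])_e$ as an average of products with one factor from each $\Lambda_V$, $V\in C$. □

*Proof of Theorem 1.* Part (a) follows from Proposition 2 and Theorem 3, which are proved in Appendix B. We prove (b).

**The graphs.** There are $S\subseteq K$ with $|S|\le t$ and $X\in K\setminus S$ such that
$$\Lambda_{S\cup\{X\}}=\Lambda_S. \tag{2}$$
The set $S$ is nonempty because $\rho(\{X\})\ge2$. Pick $Y\in S$ and put $S_0=S\setminus\{Y\}$. Both graphs contain $Z\to Y$ and $Z\leftrightarrow Y$ for each $Z\in S_0$. The graph $\mathcal D_1$ also has $X\to Y$, while $\mathcal D_2$ has $X\leftrightarrow Y$ instead. Each bidirected edge has its own latent, and all other variables are isolated.

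In both graphs $T(Y)=S$ and every other $T(V)$ is a singleton, so the depth is at most $t$. The numbers of F-nodes marginally connected to $Y$ are $|S|+1$ and $|S|$, so the split classes differ.

**Common coordinates.** Let $\pi_V^e$ be the marginal of $V\ne Y$, and let $\kappa$ be the uniform density of $Y$. In both graphs the variables other than $Y$ are mutually independent. Hence
$$P_e(y,\mathbf z,x)=\kappa\,\pi_X^e(x)\prod_{Z\in S_0}\pi_Z^e(z)+\eta_e(y,\mathbf z,x),\qquad \sum_y\eta_e=0 .$$
By Proposition 1 and (2), $\mathrm{span}(\pi_V)\subseteq\Lambda_V$ and $\mathrm{span}(\eta)\subseteq\Lambda_S$. These conditions, with the normalization of each $\pi_V^e$, define an affine space $\mathcal A$ of pairs $(\pi,\eta)$. Such a pair determines $\mathbf P$. We show that both graphs generate every point of $\mathcal A$ with $\pi$ near uniform and $\eta$ near zero.

**A gadget.** Let $\omega$ be an extra argument of the mechanism of $Y$. Let $\zeta_e(y,\mathbf z,\omega)$ be small, with $\mathrm{span}(\zeta)\subseteq\Lambda_S$ and $\sum_y\zeta_e=0$. Fix a basis of $\Lambda_S$ consisting of products $\prod_{V\in S}a_{Vj}$ with $a_{Vj}\in\Lambda_V$, and write
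$$\zeta_e=\sum_j g_j(y,\mathbf z,\omega)\prod_{V\in S}a_{Vj}(e).$$
Each $g_j$ is small and sums to zero over $y$.

Let the latent shared by $Z$ and $Y$ encode independent uniform signs $u_{Zj}$. Let $\phi_Z$ be a nowhere-zero function of $z$ with sum zero. Define
$$p_Z^e=\pi_Z^e(z)+\varepsilon\,\phi_Z(z)\sum_j a_{Zj}(e)\,u_{Zj},\qquad
p_Y^e=\kappa+\sum_j a_{Yj}(e)\,g_j\prod_{Z\in S_0}\frac{u_{Zj}}{\varepsilon\,\phi_Z(z)} .$$
These mechanisms follow $\Lambda$. They are positive if we first fix a small $\varepsilon$ and then take $\zeta$ small. Since $\mathbb E[p_Z^e]=\pi_Z^e$ and $\mathbb E[u_{Zj}p_Z^e]=\varepsilon\phi_Z\,a_{Zj}(e)$, their product averages to $\kappa\prod_Z\pi_Z^e+\zeta_e$.

**Realization in $\mathcal D_1$.** Take $p_X^e=\pi_X^e$, $\omega=x$ and $\zeta_e=\eta_e/\pi_X^e$. By (2), multiplication by the positive vector $(\pi_X^e(x))_e$ maps $\Lambda_S$ injectively into itself, hence onto itself. So $\mathrm{span}(\zeta)\subseteq\Lambda_S$, and the gadget yields $(\pi,\eta)$.

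**Realization in $\mathcal D_2$.** Let the latent shared by $X$ and $Y$ encode independent uniform signs $\omega=(\omega_\xi)$, one for each value $\xi$ of $X$, with average $\bar\omega$. Put $\eta^0_e=\sum_x\eta_e$ and $\eta^1_e=\eta_e-\pi_X^e\eta_e^0$. Both have span in $\Lambda_S$ by (2), and $\sum_x\eta_e^1=0$. Take
$$p_X^e=\pi_X^e(x)+\varepsilon(\omega_x-\bar\omega),\qquad
\zeta_e=\eta_e^0(y,\mathbf z)+\varepsilon^{-1}\sum_\xi\omega_\xi\,\eta_e^1(y,\mathbf z,\xi).$$
Then $\mathbb E[p_X^e]=\pi_X^e$ and $\mathbb E[p_X^e\zeta_e]=\pi_X^e\eta^0_e+\eta^1_e=\eta_e$. The gadget again yields $(\pi,\eta)$.

**Null sets.** The models of each graph form a relatively open subset of an affine space, which maps polynomially into $\mathcal A$. The two images share an open set. By Sard's theorem this set contains a regular value of both maps. Near a preimage of that value, each map is a coordinate projection in suitable charts.

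Remove any null set of models from each graph. By Fubini's theorem, almost every point near the regular value is still generated by a remaining model of each graph. Any function of $\mathbf P$ errs on one of these two models. □

*Proof of Theorem 2(a).* Adding $t+1$ targets one at a time raises $\rho$ from 1 to at least $t+2$, and $\rho\le m$.

For a titration, suppose $\rho(S\cup\{V\})=\rho(S)$ with $V\in K\setminus S$. Then $\lambda_V\Lambda_S\subseteq\Lambda_S$, so $\Lambda_S$ contains every power of $\lambda_V$. The entries of $\lambda_V$ are distinct, so these powers span $\mathbb R^m$. Thus
$$\rho(S)<m\ \Longrightarrow\ \rho(S\cup\{V\})>\rho(S). \tag{3}$$
Finally, $\rho(S)\le2^{|S|}$. In the proportional case $\Lambda_S$ consists of polynomials of degree at most $|S|$ in one vector, so $\rho(S)\le|S|+1$. □

*Proof of Theorem 2(b).* Let $\Pi_V$ be the partition of $V$. Say that $S$ *determines* $V$ if environments that agree on all of $S$ agree on $V$. A pure design is $t$-resolving exactly when no target is determined by at most $t$ others.

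**Upper bound.** Put $N=\lfloor(m/\log m)^{1/t}\rfloor$. For each of $2k$ candidate targets, label the environments independently and uniformly with $N$ labels. Any $t$ candidates have a common refinement with at most $m/\log m$ blocks. They therefore determine a given further candidate with probability at most $N^{-(m-m/\log m)}$.

The expected number of such dependencies is at most $(2k)^{t+1}N^{-(m-m/\log m)}$. This is at most $k$ for some $m$ with $m\log m=(t^2+o(1))\log k$. Fix an outcome with at most $k$ dependencies, discard the determined candidate in each, and keep $k$ of the rest. Since $k>t$, a dependency on fewer than $t$ of them would extend to one on exactly $t$. So the design is $t$-resolving.

**Lower bound.** For a partition $\tau$, put $H(\tau)=\sum_e\log(m/|\tau(e)|)$, where $\tau(e)$ is the block of $e$. Then $0\le H\le m\log m$. We choose targets $X_t,X_{t-1},\dots,X_1$ in turn. At stage $j$, let $\tau$ be the common refinement of the $t-j$ partitions already chosen. Let $X_j$ be an unchosen target $V$ maximizing $H(\tau\wedge\Pi_V)-H(\tau)$, and call the maximum $h_j$.

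Fix an unchosen $V$. Inside each block $E$ of $\tau$, Kraft's inequality gives the blocks $B$ of $\tau\wedge\Pi_V$ distinct binary words of length $\lceil\log(|E|/|B|)\rceil$. Each environment inherits the word of its block, and these $m$ words have total length at most $h_j+m$. Cut each word into $j$ consecutive pieces of nearly equal length. The $i$-th pieces form a list $w_V^i$ of $m$ words, of total length at most $h_j/j+2m$.

For some $i$, no other unchosen target $U$ has $w_U^i=w_V^i$. Otherwise, pick such a $U_i$ for every $i$. Two environments agreeing on the chosen targets and on $U_1,\dots,U_j$ lie in the same block of $\tau$ and have the same word for $V$. So at most $t$ other targets would determine $V$.

Each piece has one of at most $\log m+2$ lengths. Counting the possible pairs of an index and a list gives
$$k-t\le t\,(\log m+2)^m\,2^{h_j/j+2m}.$$
Hence $h_j\ge j\,(\log k-O(m\log\log m))$. The $h_j$ sum to at most $m\log m$, so $(1+o(1))\,m\log m\ge\frac{t(t+1)}2\log k$. This gives the stated bound. □

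## B Proofs of Section 4

*Proof of Proposition 2.* Definition 6 imposes finitely many conditions, so we treat one at a time.

**One witness suffices.** Each nontrivial condition says that some function $\Phi$ of the model is nonzero. For (ii), $\Phi$ is the sum of the principal minors of order $\rho(S)$ of the Gram matrix of the kernels $q(P_e)$. For (i), when some test model does not factor, $\Phi$ is the squared $L^2$ norm of
$$f(x,y)f(x',y')-f(x,y')f(x',y),\qquad f=q(P_1),$$
with the other arguments shared.

The models following $\Lambda$ form a convex set. The function $\Phi$ is built from sums, products, integrals, and division by functions bounded away from zero. It is therefore continuous and real-analytic along every segment, and it is rational in the finite case. If it is nonzero at one model, it has finitely many zeros on each segment ending there, and the condition is generic.

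**Two operations.** Both of the following statements hold by induction on the steps of a probe.

First, run two models of $\mathcal D$ independently side by side, so that each variable becomes a pair. The kernel of the resulting model is the tensor product of the two kernels.

Second, a finite model can be lifted to larger or continuous state spaces. Replace each value by a cell, draw uniformly within cells, and let mechanisms read only cells. The new kernel is the old one, evaluated on cells, times positive single-variable factors that do not depend on $e$. Ranks and factorization are unchanged.

Lifting a test model, used in every environment, gives a witness for (i).

**One target.** For (ii), the case $S=\emptyset$ is trivial. Fix $V\in S$ and two test models showing that $q$ feels $V$. Interpolate linearly between their mechanisms for $V$, and let $\delta$ be the difference of these mechanisms. Along the segment the kernel is a nonconstant rational function. Choose an interior mechanism $p$ at which the kernel $f$ has derivative $\dot f\ne0$. Over the free variables $f$ sums to one and $\dot f$ sums to zero, so they are linearly independent.

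Let $\mathbf 1,a_1,\dots,a_d$ be a basis of $\Lambda_V$. Run $d$ copies of this test model side by side, and replace the mechanism of $V$ in environment $e$ by
$$p^{\otimes d}+\varepsilon\sum_{i=1}^d a_i(e)\;p^{\otimes(i-1)}\otimes\delta\otimes p^{\otimes(d-i)} .$$
For small $\varepsilon$ this is a positive mechanism with span in $\Lambda_V$. Call the model $M_V$. The new mechanism agrees with $\bigotimes_i(p+\varepsilon a_i(e)\delta)$ up to $O(\varepsilon^2)$. The kernel of $M_V$ is therefore
$$f^{\otimes d}+\varepsilon\sum_{i=1}^d a_i(e)\;f^{\otimes(i-1)}\otimes\dot f\otimes f^{\otimes(d-i)}+O(\varepsilon^2).$$
The $d+1$ tensors here are linearly independent. Apply functionals dual to them, and divide the last $d$ results by $\varepsilon$. This shows that the span of the kernel contains vectors converging to $\mathbf 1,a_1,\dots,a_d$ as $\varepsilon\to0$.

**Several targets.** Run the models $M_V$, $V\in S$, side by side. The mechanism of each variable depends on $e$ in at most one factor, so the result follows $\Lambda$. Its kernel is a tensor product, whose span contains all products of one vector from the span of each factor. Some $\rho(S)$ of these products converge to a basis of $\Lambda_S$. Thus $\mathrm{rank}(q)\ge\rho(S)$ for small $\varepsilon$.

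Each observed variable uses at most $(t+1)(\ell-1)$ bits, and the latents are finite. The witness therefore lifts to rich state spaces. □

For an ordered probe $q=(\sigma,C)$, let $\mathrm{Dep}(q)$ be the set of targets $V$ such that $F_V$ is d-connected in $\mathcal D^+$ to some $X\in C$ given $\mathrm{pre}_\sigma(X)$.

**Lemma 1.** *An ordered probe $q=(\sigma,C)$ feels every member of $\mathrm{Dep}(q)$. Moreover, $K(X)\subseteq\mathrm{Dep}(q)$ for each $X\in C$.*

*Proof.* Every DAG has a positive binary distribution whose conditional independences are exactly its d-separations [12]. Apply this to $\mathcal D$ with $F_V\to V$ added, for $V\in\mathrm{Dep}(q)$. The two values of $F_V$ give test models that differ only in the mechanism of $V$, and that differ in some factor $P(x|\mathrm{pre}_\sigma(X))$ of the kernel. The kernel determines its factors: summing over the last variable of $C$ removes the last factor, division recovers it, and we repeat. So the kernels differ.

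If $V\in K(X)$, a path $F_V\to V\leftrightarrow\dots\leftrightarrow X$ through $T(X)$ is inducing. The second claim follows from (M1). □

*Proof of Theorem 3.* By Lemma 1 and rank-faithfulness, every ordered probe satisfies
$$\mathrm{rank}(q)\ge\rho(S)\quad\text{whenever } S\subseteq\mathrm{Dep}(q),\ |S|\le t+1. \tag{4}$$

**Phase I.** By (4), each ordered probe with $Y\in C$ has rank at least $\rho(K(Y))$. By (C1), one such probe has $C=T(Y)$ and kernel $Q[T(Y)]$. Its rank is at most $\rho(K(Y))$ by Proposition 1. So it is a minimizer, and $r(Y)=\rho(K(Y))$.

Every minimizer $q$ for $Y$ has $\mathrm{Dep}(q)=K(Y)$. A further target $V$ would give $\mathrm{rank}(q)\ge\rho(K(Y)\cup\{V\})>r(Y)$.

By Lemma 1, it follows that $X\preceq Y$ implies $K(X)\subseteq K(Y)$. Conversely, $X\in T(Y)$ implies $X\preceq Y$. Each target $V$ lies in $K(V)$, so
$$V\preceq Y\iff V\in K(Y)\qquad(V\in K). \tag{5}$$
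Two targets in one class would be ancestors of each other. Hence each class holds at most one.

**Phase II.** We show by induction that the class $c$ of $Y$ is marked exactly when it holds a target. By (5), the targets strictly below $c$ are those of $K(Y)\setminus c$. By induction, their classes are the marked classes strictly below $c$.

Suppose $c$ holds the target $V$. The set $T(V)\setminus\{V\}$ is a union of c-components of $\mathcal D[An(V)\setminus\{V\}]$. By (C1), its c-factor is the kernel of an ordered probe. The set contains all targets strictly below $c$, and the rank is at most $\rho(K(V)\setminus\{V\})<\rho(K(V))=r(Y)$. So $c$ is marked.

Suppose $c$ holds no target, and let $C$ meet every marked class strictly below $c$. Each $V\in K(Y)$ then shares a class with some $X\in C$, so $V\in K(X)\subseteq\mathrm{Dep}(\sigma,C)$. By (4), the rank is at least $r(Y)$. So $c$ is not marked.

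**Phase III.** Identify $F_c$ with $F_V$, where $V$ is the target in $c$. If $V\in K(Y)$, then $F_V$ and $Y$ are adjacent by the inducing path in Lemma 1. Otherwise $V\notin\mathrm{Dep}(q)$ for the chosen minimizer $q$, so $W_Y$ separates them. Distinct F-nodes are marginally separated.

Separations within $\mathbf V$ are the same in $\mathcal D$ and $\mathcal D^+$. They coincide with the conditional independences of $P_1$: the marginal on $W\cup\{X,Y\}$ is the kernel of a probe, it factors at $\{X,Y\}$ exactly when $X$ and $Y$ are independent given $W$, and we can apply Definition 6(i) with a faithful test model from [12]. The skeleton and all separating sets are thus correct, and (M2) completes the proof. □

*The three further facts.* The identity $r(Y)=\rho(K(Y))$ did not use the resolving condition, and the rest of the proof used it only for sets $S\subseteq K(Y)$. The first fact now follows from (3).

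For the second, c-faithfulness means that $\mathbf P$ has no conditional independence or pairwise invariance beyond those implied by separation [9]. Environments that differ on a member of $\mathrm{Dep}(q)$ then differ in a factor of the kernel, hence in the kernel. Environments that agree on $C$ share $Q[C]$. So (4) and the rank bound of Proposition 1 hold for the number of distinct kernels, and nothing else about rank was used.

For the third, each factor in (C1) is recovered from $Q[C]$, so it involves only $C\cup Pa(C)$. It is unchanged when $\sigma$ is restricted to that set. Both probes exhibited in the proof then have length at most $b$. □

*Proof of Corollary 1.* If $\mathcal D$ is ancestral, then $T(Y)=\{Y\}$, and (5) makes the class of each target a singleton. If $K=\mathbf V$, this holds because a class has at most one target. Let the target $X$ be adjacent to $Y$. If $X\preceq Y$, then $X\in T(Y)\subseteq An(Y)$. Otherwise $\langle F_X,X,Y\rangle$ is an unshielded triple with $F_X\to X$. The edge to $Y$ then has a tail at $X$ exactly when $X$ lies in the separating set $W_Y$. □

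### B.1 Proof of Theorem 4

**Correct probes.** Fix a topological order and a set $A$. Starting from $\mathbf V$, delete fixable variables outside $A$ by (C2) until none remains. This is a probe with some free set $\bar A$ and kernel $Q[\bar A]$.

Every set rooted at $A$ survives, since its members outside $A$ keep a child in their own c-component. In $\mathcal D[\bar A]$, every childless node and the last node of every c-component is fixable, and so lies in $A$. Consequently $\overline{\{Y\}}=R(Y)$. Likewise, $\overline{\{X,Y\}}$ is one c-component if some set is rooted at $\{X,Y\}$, and otherwise it has two c-components, with last nodes $X$ and $Y$. This also matches our description of $\mathcal D^\dagger$ with the definition by closures in [19].

**Test models.** Let the observed values be $\pm1$, and let $S$ be rooted at $A$. Choose a child $ch(Z)\in S$ for each $Z\in S\setminus A$. Choose a bidirected spanning tree of $S$. For each tree edge $g$, store an independent uniform sign $u_g$ in a latent shared by its endpoints. For $V\in S$ and $0<\theta_V<1$, put
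$$p_V=\tfrac12\Big(1+\theta_V\,v\prod_{Z:\,ch(Z)=V}z\prod_{g\ni V}u_g\Big).$$
All other observed variables are independent and uniform.

Expand the product of these mechanisms and average over the signs. Only the terms indexed by $\emptyset$ and $S$ survive, because some tree edge leaves every other subset. With $\beta=\prod_{V\in S}\theta_V$, we get
$$P=2^{-n}\Big(1+\beta\prod_{V\in A}v\Big). \tag{6}$$
If $A=\{Y\}$ and $X\in Pa(S)\setminus S$, we may also choose a child $ch(X)\in S$ and set $p_X=(1+\alpha x)/2$ with $0<\alpha<1$. This gives
$$P=2^{-n}(1+\alpha x)(1+\beta xy). \tag{7}$$

**The sets $R(Y)$.** Use (6) with $S=R(Y)$ and $A=\{Y\}$. All variables are independent, so any probe with $Y$ free has kernel proportional to $1+\beta y$. It therefore feels every member of $R(Y)$.

Now take minimizers for $Y$ among *all* probes with $Y$ free. As in Phase I, the least rank is $\rho(R(Y))$, the probe with kernel $Q[R(Y)]$ attains it, and no minimizer feels a variable outside $R(Y)$. The last point uses $K=\mathbf V$. Every probe feels its own free variables. Hence $R(Y)$ is the largest free set of a minimizer.

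**Directed edges.** We already know $R(Y)\setminus\{Y\}$, which lies in $Pa(R(Y))$. Let $X\in Pa(R(Y))\setminus R(Y)$, and run any minimizer $q$ for $Y$ on (7). The variable $X$ is deleted at some step, and every other step divides by $1/2$. The step deleting $X$ divides by either $P(x|y)$ or $P(x)$.

In the first case the kernel is proportional to $1+\alpha\beta y$, so $q$ feels $X$, which is impossible. The kernel is thus proportional to $1+\beta xy$, which does not factor at $\{X,Y\}$. By Definition 6(i), $q(P_1)$ depends on $x$.

On the other hand, $Q_1[R(Y)]$ involves only $R(Y)\cup Pa(R(Y))$. So $Pa(R(Y))\setminus R(Y)$ consists of exactly those variables outside $R(Y)$ on which the kernel of every minimizer depends.

**Bidirected edges.** Suppose $\mathcal D^\dagger$ has no directed edge between $X$ and $Y$. Say that a probe *keeps* the pair if its kernel on $2^{-n}(1+xy/2)$ does not factor at $\{X,Y\}$. This is a property of the probe alone. We claim that $X\leftrightarrow Y$ in $\mathcal D^\dagger$ exactly when no probe that keeps the pair has a kernel under $P_1$ that factors at $\{X,Y\}$.

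If some set is rooted at $\{X,Y\}$, then $2^{-n}(1+xy/2)$ comes from a test model by (6), and Definition 6(i) applies.

Otherwise, name the variables so that $Y$ precedes $X$, and delete down to $\overline{\{X,Y\}}$. The c-component of $Y$ ends at $Y$, so $X$ is neither in it nor a parent of it. Deleting $Y$ by (C2) therefore does not condition on $X$. The set $R(X)$ does not contain $Y$ and has survived, so we can continue deleting until $R(X)$ remains. On $2^{-n}(1+xy/2)$ every one of these steps divides by $1/2$, so the probe keeps the pair. Under $P_1$ its kernel is $Q_1[R(X)]$, which does not involve $y$ and hence factors. □

## C Connections with Previous Work

### C.1 Jaber et al. [9] & Kocaoglu et al. [10]

We take the model, the mechanism identifiers and the use of F-nodes from these works. Ψ-FCI is complete for conditional independences and pairwise invariances, and our results do not conflict with that. Rank constraints involve three or more distributions at once. On a titration with $K=\mathbf V$ there is generically no pairwise invariance, so Ψ-FCI learns only the observational PAG.

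### C.2 Eberhardt et al. [2, 3] & Hou et al. [8]

The logarithmic bound of [2] counts on/off patterns. A variable with several reusable mechanisms induces a partition of the environments, and there are $2^{\Theta(m\log m)}$ partitions. This explains Theorem 2(b). The single experiment with soft interventions in [3] assumes no confounders and records a separate randomized indicator for each variable, which amounts to $2^n$ distributions in our count. A titration records none of them. The bound of [8] concerns single-target experiments. That work also treats selection and statistical inference, which we do not.

### C.3 Eaton and Murphy [1], Kumar et al. [11], Rothenhäusler et al. [18] & Montagna and Locatello [14]

The mixture model for unreliable interventions is used in [1] for Bayesian structure learning without latents. The work in [11] separates a mixture of interventions into its components in linear Gaussian models, whereas we never recover the components. Three environments can suffice for linear models with shift interventions [18], where cycles and confounders are allowed. They also suffice for invertible models without confounders in which the noise distributions change [14]. These assumptions are not comparable with ours. To our knowledge, no earlier bound is independent of $n$ while allowing both latent confounding and unrestricted functional forms.

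### C.4 Borrowed Techniques

Running models side by side is the direct product used for conditional independence in [7]. The parity models in Appendix B.1 are of the kind used by Evans [5, 6], and our test for bidirected edges reflects his observational analysis of adjacency in $\mathcal D^\dagger$ [6]. The lower bound in Theorem 2(b) adapts to partitions the private-subset argument for cover-free families [4]. Coordinatewise products of subspaces, and the stabilizer argument behind (3), are standard in coding theory [13].
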